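\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\cspan}{\overline{\operatorname{span}}\,}
\newcommand{\PP}{(\mathcal P)}
\newcommand{\DD}{(\mathcal D)}

\begin{document}

\title{Strong Duality under a Closedness Condition\\ in Strict (LF)-Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a Banach space, strong duality holds for a generalized polyhedral convex optimization problem whenever the difference of the constraint set and the domain of the objective function is closed. We determine all real strict inductive limits $X$ of sequences of Fr\'echet spaces $X_n$ in which this theorem is true. It is true if and only if either $X_{n+1}/X_n$ is finite-dimensional for all large $n$, or every $X_n$ is isomorphic to a quasi-reflexive Banach space or to the product of such a space with $\R^{\N}$. The same condition is equivalent to the validity of the theorem in the weak$^*$ dual of $X$, to the Attouch--Brezis theorem in $X$, to the continuity of all sequentially continuous linear functionals on closed subspaces, to the closedness of all sequentially closed subspaces, to the completeness of all Hausdorff quotients, and to $X$ being a Pt\'ak space. In particular, the closedness condition does not prevent finite positive duality gaps in the spaces of test functions and of distributions.
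\end{abstract}

\section{Introduction}

A \textit{generalized polyhedral convex set}, in the sense of Bonnans and Shapiro \cite[Definition~2.195]{BS}, is the part of a closed affine subspace cut out by finitely many continuous linear inequalities. Luan, Yao, and Yen \cite{LYY} developed a calculus for these sets and for the corresponding functions. Luan and Yao \cite{LY} then studied the minimization of a generalized polyhedral convex function $f$ over a generalized polyhedral convex set $D$. Nearly all of their results hold in every locally convex Hausdorff space. The two exceptions are the optimality condition and the strong duality theorem that rest on the closedness of $D-\dom f$ \cite[Theorems~4.6 and~5.6]{LY}. These are proved for Banach spaces.

\medskip
The restriction comes from a theorem going back to Mackey \cite{Mackey}: in a Banach space, two closed subspaces have a closed sum exactly when their annihilators have a weakly$^*$ closed sum. A far-reaching convex version is the duality theorem of Attouch and Brezis \cite{AB}, which also holds in Fr\'echet spaces (see \cite[Section~2.8]{Zalinescu}). Fenchel duality can break down in incomplete normed spaces \cite{Wachsmuth}. However, many spaces of analysis are complete without being metrizable. The basic examples are the spaces of compactly supported functions, which are strict inductive limits of Fr\'echet spaces, or \textit{strict (LF)-spaces}. Their duals include the spaces of distributions and of Radon measures.

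\medskip
Subspaces and quotients of strict (LF)-spaces have been studied since the questions raised by Dieudonn\'e and Schwartz \cite{DS} and the counterexamples of Grothendieck \cite{Grothendieck}. A sequentially continuous linear functional on a closed subspace may be discontinuous, a sequentially closed subspace may fail to be closed, and a quotient may be incomplete. Palamodov \cite{Palamodov} and Retakh \cite{Retakh} gave criteria for an individual subspace to behave well; see \cite{Wengenroth}. Smolyanov \cite{Smolyanov} showed that the space of test functions is not a Pt\'ak space, and Valdivia \cite{Valdivia77} strengthened this result. It is classical that none of these pathologies occurs in a Fr\'echet space or in a strict inductive limit of reflexive Banach spaces.

\medskip
Our aim is to find the exact class of strict (LF)-spaces in which the closedness of $D-\dom f$ guarantees strong duality. The answer, Theorem~\ref{main}, is a condition on the steps of the inductive limit, and it involves quasi-reflexivity. The same condition decides whether the duality theorem holds in the weak$^*$ dual, whether the Attouch--Brezis theorem holds, whether each of the three pathologies above is absent, and whether the space is a Pt\'ak space. To our knowledge, this classification is new, including its purely functional-analytic part. No separability or direct sum decomposition is assumed.

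\medskip
The sufficiency proof uses the Mittag-Leffler method of \cite{Palamodov,Retakh}. For the necessity, a single construction produces all the counterexamples. It starts from triangular systems of the kind introduced by James \cite{James}. Double arrays of a similar kind were used in non-quasi-reflexive Banach spaces by Davis and Lindenstrauss \cite{DL} and by Davis and Johnson \cite{DJ}.

\medskip
Section~2 lists the known facts that we use. Section~3 reduces strong duality to a property of subspaces and states the main theorem. Sufficiency is proved in Section~4. Necessity is proved in Section~5, which ends with examples.

\section{Preliminaries}

All vector spaces are real, and lcHtvs stands for locally convex Hausdorff topological vector space. The dual of an lcHtvs $X$ is $X^*$, the annihilator of $M\subset X$ is $M^\perp$, and $\delta(\cdot,M)$ is the indicator function of $M$. For closed linear subspaces $M,N$, the weak$^*$ closure of $M^\perp+N^\perp$ is $(M\cap N)^\perp$.

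\medskip
A function is \textit{generalized polyhedral convex} if its epigraph is a generalized polyhedral convex set. Let $f$ be a proper function of this kind, and let $D\subset X$ be a nonempty generalized polyhedral convex set. Following \cite{LY}, we consider
\[
\PP\quad \min\{f(x)\mid x\in D\},\qquad\qquad
\DD\quad \max\{g(x^*)\mid x^*\in X^*\},
\]
where
\[
g(x^*)=\inf_{x\in X}\,[f(x)+\langle x^*,x\rangle]-\sup_{x\in D}\,\langle x^*,x\rangle .
\]
A solution of either problem is required to have a finite objective value. Write each of $D$ and $\dom f$ as the intersection of a closed affine subspace with finitely many closed half-spaces. Let $L_D$ and $L_f$ be the linear subspaces parallel to these two affine subspaces. We quote \cite{LY,LYY} with the numbering of their arXiv versions.

\begin{lemma}\label{known}
The following statements hold in every lcHtvs.
\begin{itemize}
\item[\rm(a)] {\rm(See \cite[Theorem~3.1]{LY})} If $D\cap\dom f\ne\emptyset$ and $f$ is bounded below on $D$, then $\PP$ has a solution.
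\item[\rm(b)] {\rm(See \cite[Corollary~2.8]{LYY} and \cite[Lemma~4.5]{LY})} If $D-\dom f$ is closed, so is $L_D+L_f$.
\item[\rm(c)] {\rm(See \cite[Section~2 and Theorem~4.7]{LY})} For $x\in D\cap\dom f$ there is a set $Q(x)\subset X^*$ such that $\partial f(x)+N_D(x)=Q(x)+L_D^\perp+L_f^\perp$, and $x$ solves $\PP$ if and only if $0\in Q(x)+(L_D\cap L_f)^\perp$. Here $N_D(x)$ is the normal cone.
\item[\rm(d)] {\rm(See \cite[Theorem~5.1 and Proposition~5.2]{LY})} One has $g(x^*)\le f(x)$ for all $x\in D$ and $x^*\in X^*$. If $0\in\partial f(x)+N_D(x)$ for some $x\in D\cap\dom f$, then both problems have solutions and their values coincide.
\end{itemize}
\end{lemma}

A \textit{strict (LF)-space} is the union $X$ of Fr\'echet spaces $X_1\subset X_2\subset\cdots$, each a topological subspace of the next, equipped with the finest locally convex topology for which all inclusions $X_n\to X$ are continuous. The \textit{steps} $X_n$ may coincide, so Fr\'echet spaces are included. Passing to a subsequence of the steps does not change $X$.

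We use the following standard facts \cite{DS,Schaefer}. The space $X$ is Hausdorff and barrelled. Each step is a closed topological subspace of $X$, and each convergent sequence lies in a step. A linear mapping from $X$ to an lcHtvs is continuous if it is continuous on each step. Consequently, a linear subspace $Y$ is sequentially closed exactly when every $Y\cap X_n$ is closed. Likewise, a linear functional on $Y$ is sequentially continuous exactly when it is continuous on every $Y\cap X_n$.

\medskip
A barrelled lcHtvs is a \textit{Pt\'ak space} if and only if every continuous linear mapping from it onto a barrelled lcHtvs is open. Fr\'echet spaces are Pt\'ak spaces, and all Hausdorff quotients of a Pt\'ak space are complete \cite[Section~IV.8]{Schaefer}. A subspace of at most countable codimension in a barrelled space is barrelled \cite{SL,Valdivia71}.

\medskip
We call a space \textit{minimal} if it is finite-dimensional or isomorphic to $\R^\N$. A Fr\'echet space is minimal exactly when every continuous seminorm on it has a kernel of finite codimension. A minimal subspace of an lcHtvs is closed and complemented. A continuous linear image of a minimal space in an lcHtvs is minimal; hence so is a finite sum of minimal subspaces. See \cite[Section~2.6]{PB}.

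\medskip
A Banach space $B$ is \textit{quasi-reflexive} if $\dim(B^{**}/B)<\infty$. This includes the reflexive spaces, and the property passes to quotients \cite{CY}. We also use Helly's lemma, valid in every Banach space $B$: if $\xi\in B^{**}$ and $r>\|\xi\|$, then on any given finite subset of $B^*$ the functional $\xi$ agrees with some $x\in B$ satisfying $\|x\|\le r$.

\section{Strong Duality and Closed Sums}

\begin{definition}
An lcHtvs $X$ has \textit{property} (SD) if the following holds for every problem $\PP$ in $X$ with $D-\dom f$ closed: if one of $\PP$ and $\DD$ has a solution, then both have solutions and their optimal values coincide.
\end{definition}

This property depends only on the dual pair $(X,X^*)$. By \cite[Theorem~5.6]{LY}, every Banach space has it. The implications (iii)$\Rightarrow$(ii)$\Rightarrow$(i) below follow the argument given there.

\begin{proposition}\label{reduction}
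For an lcHtvs $X$, the following are equivalent:
\begin{itemize}
\item[\rm(i)] $X$ has property {\rm(SD)}.
\item[\rm(ii)] If $D-\dom f$ is closed, then every solution $x$ of $\PP$ satisfies $0\in\partial f(x)+N_D(x)$.
\item[\rm(iii)] If $M$, $N$, and $M+N$ are closed linear subspaces, then $M^\perp+N^\perp=(M\cap N)^\perp$.
\end{itemize}
If these properties fail, there is a problem with $D-\dom f$ closed for which $\PP$ and $\DD$ both have solutions, with optimal values $0$ and $-1$, respectively.
\end{proposition}

\begin{proof}
Lemma~\ref{known}(b),(c) gives (iii)$\Rightarrow$(ii).

Assume (ii). If $\PP$ has a solution, Lemma~\ref{known}(d) gives the conclusion of (SD). Suppose that $y^*$ solves $\DD$. If $0\notin D-\dom f$, strong separation yields $z^*$ with $\inf_{\dom f}z^*>\sup_Dz^*$. Then $g(y^*+z^*)>g(y^*)$, which is impossible. Thus $D\cap\dom f\neq\emptyset$. Since $f\ge g(y^*)$ on $D$, Lemma~\ref{known}(a) shows that $\PP$ has a solution. This proves (i).

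Suppose that (iii) fails for $M,N$, and take $x^*\in(M\cap N)^\perp\setminus(M^\perp+N^\perp)$. Put
\[
D=M,\qquad f(x)=\max\{\langle x^*,x\rangle,-1\}+\delta(x,N).
\]
Then $D-\dom f=M+N$ is closed, and $f=0$ on $M\cap N$. So $0$ solves $\PP$ with value $0$. Since $x^*\notin N^\perp$, we have $g(0)=-1$. If $g(y^*)$ is finite, then $y^*\in M^\perp$ and $y^*$ vanishes on $N\cap\ker x^*$. Hence $y^*+\lambda x^*\in N^\perp$ for some $\lambda\in\R$. The choice of $x^*$ forces $\lambda=0$, and therefore $g(y^*)=-1$. This proves the last assertion and (i)$\Rightarrow$(iii).
\end{proof}

\begin{remark}\label{dualform}
The weakly$^*$ closed subspaces of $X^*$ are the annihilators of the closed subspaces of $X$. By Proposition~\ref{reduction}, $X^*$ with the weak$^*$ topology has (SD) if and only if $M+N$ is closed for all closed subspaces $M,N\subset X$ such that $M^\perp+N^\perp$ is weakly$^*$ closed.
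\end{remark}

\begin{definition}
A Fr\'echet space is \textit{admissible} if it is isomorphic to the product of a quasi-reflexive Banach space and a minimal space. A strict (LF)-space with steps $X_n$ satisfies \textit{condition} (A) if at least one of the following holds:
\begin{itemize}
\item[(A1)] $\dim(X_{n+1}/X_n)<\infty$ for all sufficiently large $n$;
\item[(A2)] every $X_n$ is admissible.
\end{itemize}
\end{definition}

\begin{theorem}[Classification theorem]\label{main}
For a strict (LF)-space $X$, the following are equivalent:
\begin{itemize}
\item[\rm(a)] $X$ satisfies condition {\rm(A)}.
\item[\rm(b)] $X$ has property {\rm(SD)}.
\item[\rm(c)] $X^*$ with the weak$^*$ topology has property {\rm(SD)}.
\item[\rm(d)] If $f_1,f_2$ are proper lower semicontinuous convex functions on $X$ and $\bigcup_{t>0}t(\dom f_1-\dom f_2)$ is a closed linear subspace, then
\begin{equation}\label{fenchel}
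\inf_{x\in X}\,[f_1(x)+f_2(x)]=\max_{x^*\in X^*}\,[-f_1^*(-x^*)-f_2^*(x^*)].
\end{equation}
\item[\rm(e)] Every sequentially continuous linear functional on a closed linear subspace of $X$ is continuous.
\item[\rm(f)] Every sequentially closed linear subspace of $X$ is closed.
\item[\rm(g)] The quotient of $X$ by every closed linear subspace is complete.
\item[\rm(h)] $X$ is a Pt\'ak space.
\end{itemize}
\end{theorem}

In particular, condition (A) does not depend on the choice of the steps. The proof occupies the next two sections.

\section{Extension, Open Mapping, and Duality Theorems}

Throughout this section, $X$ is a strict (LF)-space with steps $X_n$.

\begin{theorem}[Extension theorem]\label{extension}
Assume {\rm(A)}. Let $Y\subset X$ be a sequentially closed linear subspace. Then every sequentially continuous linear functional $\ell$ on $Y$ extends to an element of $X^*$, and $Y$ is closed.
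\end{theorem}

\begin{proof}
Put $Y_n=Y\cap X_n$. Under (A1), we may assume that $X_1$ has finite codimension in every step. Extend $\ell|_{Y_1}$ continuously to $X_1$. Together with $\ell$, this defines a linear functional on $X_1+Y$. Any linear extension of it to $X$ is continuous on $X_1$, hence on every step, hence on $X$.

Now assume (A2), and write $X_n=B_n\oplus S_n'$ with $B_n$ quasi-reflexive and $S_n'$ minimal. The natural mappings between the Fr\'echet spaces $E_n=X_n/Y_n$ are continuous and injective, and we regard them as inclusions. Let $S_n\subset E_n$ be the sum of the images of $S_1',\dots,S_n'$. Then $S_n\subset S_{n+1}$. Moreover, $S_n$ is a minimal, closed topological subspace of $E_m$ for every $m\ge n$.

The Fr\'echet space $G_n=E_n/S_n$ is a continuous linear image of $B_n$, so it is isomorphic to a quasi-reflexive Banach space. Choose the norms successively so that the natural mappings $G_n\to G_{n+1}$ have norm at most one. Let $p_n$ denote the resulting seminorm, both on $E_n$ and on $X_n$. Then $p_m\le p_n$ on $X_n$ for $m\ge n$.

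For $m\ge n$, define
\[
R_{nm}=\{h\in E_n^*\mid \forall\varepsilon>0\ \ \exists h'\in E_m^*:\ |h-h'|\le\varepsilon p_n\text{ on }E_n\}.
\]
These linear subspaces decrease as $m$ increases. Identify $G_n^*$ with the annihilator of $S_n$ in $E_n^*$. Each $h\in E_n^*$ agrees on $S_n$ with an element of $E_m^*$, so $R_{nm}+G_n^*=E_n^*$. The subspace $R_{nm}\cap G_n^*$ is norm closed in $G_n^*$. It separates the points of $G_n$, because $S_n$ is closed in $E_m$. Its annihilator in $G_n^{**}$ therefore meets $G_n$ only at zero. It follows that
\[
\dim(E_n^*/R_{nm})=\dim\big(G_n^*/(R_{nm}\cap G_n^*)\big)\le\dim(G_n^{**}/G_n)<\infty .
\]
The bound does not depend on $m$, so $R_{nm}$ is constant for large $m$. After passing to a subsequence of the steps, we have
\begin{equation}\label{ML}
R_{n,n+1}=R_{n,n+2}\qquad(n\ge1).
\end{equation}

We construct extensions $\ell_n\in X_n^*$ of $\ell|_{Y_n}$, for $n\ge2$, such that
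\[
|\ell_{n+2}-\ell_{n+1}|\le2^{-n}p_n\quad\text{on }X_n\qquad(n\ge1).
\]
Take any continuous extension as $\ell_2$. Given $\ell_{n+1}$, take any extension $\ell'\in X_{n+2}^*$ of $\ell|_{Y_{n+2}}$. Then $\ell_{n+1}-\ell'$ defines an element of $E_{n+1}^*$. By \eqref{ML}, there is $h\in E_{n+2}^*$ with $|\ell_{n+1}-\ell'-h|\le2^{-n}p_n$ on $X_n$. Put $\ell_{n+2}=\ell'+h$.

The sequence $(\ell_m)$ converges pointwise to a linear extension $x^*$ of $\ell$, and $|x^*-\ell_{n+1}|\le2^{1-n}p_n$ on $X_n$. Thus $x^*\in X^*$.

Finally, in either case, let $x\notin Y$. The subspace $Y+\R x$ is sequentially closed, and $y+tx\mapsto t$ is sequentially continuous on it. A continuous extension of this functional separates $x$ from $Y$. Hence $Y$ is closed.
\end{proof}

\begin{theorem}[Open mapping theorem]\label{ptak}
If {\rm(A)} holds, then $X$ is a Pt\'ak space.
\end{theorem}

The proof uses a known lemma, whose short proof we recall.

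\begin{lemma}[See \cite{DH,Valdivia71}]\label{absorbing}
Let $A_1\subset A_2\subset\cdots$ be closed absolutely convex sets in a barrelled lcHtvs $H$. If their union $A$ is absorbing, then $A$ is a neighborhood of zero.
\end{lemma}

\begin{proof}
Let $x\notin2A$. Choose $h_m\in H^*$ with $|h_m|\le1$ on $A_m$ and $h_m(x)>2$. The sequence $(h_m)$ is pointwise bounded, hence equicontinuous. A weak$^*$ cluster point $h\in H^*$ satisfies $|h|\le1$ on $A$ and $h(x)\ge2$. Thus $2A$ contains the barrel $\overline A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ptak}]
Let $T$ be a continuous linear mapping of $X$ onto a barrelled lcHtvs $H$, and let $U$ be an absolutely convex neighborhood of zero in $X$. It suffices to find sets $A_m\subset2T(U)$ as in Lemma~\ref{absorbing}.

Under (A1), we may assume that every $T(X_m)$ has at most countable codimension in $H$. Then $T(X_m)$ is barrelled, so $T:X_m\to T(X_m)$ is open. Therefore $T(X_m)$ is a Fr\'echet space, it is closed in $H$, and $T(U\cap X_m)$ is a neighborhood of zero in it. The sets $A_m=\overline{T(U\cap X_m)}\subset2T(U\cap X_m)$ have the required properties.

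Under (A2), write $X_k=B_k\oplus S_k$ with $B_k$ quasi-reflexive and $S_k$ minimal. By moving finitely many coordinates from $S_k$ to $B_k$, we arrange that $S_k\subset U$. Let $H^\#$ be the algebraic dual of $H^*$, with the topology of pointwise convergence on $H^*$. Regard $H$ as a linear subspace of $H^\#$, and fix a linear projection $\Pi$ of $H^\#$ onto $H$. No continuity of $\Pi$ is needed.

The formula $(T_k\xi)(h)=\xi(h\circ T|_{B_k})$ defines a weakly$^*$ continuous linear extension $T_k:B_k^{**}\to H^\#$ of $T|_{B_k}$. Let $K_k$ be the image under $T_k$ of the closed unit ball of $B_k^{**}$. This set is compact and absolutely convex. By quasi-reflexivity, that ball lies in the sum of a bounded subset of $B_k$ and the convex hull of a finite set. Since $U$ absorbs bounded sets and $T(U)$ is absolutely convex and absorbing, there is $C_k>0$ with $\Pi(K_k)\subset C_kT(U)$.

Choose $\varepsilon_k>0$ with $\sum_k\varepsilon_kC_k\le1$, and put
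\[
A_m=H\cap\Big(\sum_{k\le m}\varepsilon_kK_k+T(S_1+\dots+S_m)\Big).
\]
The set in parentheses is the sum of a compact set and a minimal subspace of $H^\#$, so it is closed. Thus the $A_m$ are closed, absolutely convex, and increasing. Their union is absorbing, because $A_m$ absorbs each point of $T(X_m)$. The convex set $U$ contains each subspace $S_k$, hence also $S_1+\dots+S_m$. Therefore $A_m=\Pi(A_m)\subset T(U)+T(U)=2T(U)$.
\end{proof}

We now pass from the linear properties to duality.

\begin{theorem}[An Attouch--Brezis-type theorem]\label{ABthm}
In Theorem~\ref{main}, property {\rm(e)} implies {\rm(d)}, and {\rm(d)} implies {\rm(b)}.
\end{theorem}

We need the following form of the Robinson--Ursescu argument (cf.\ \cite[Section~1.3]{Zalinescu}).

\begin{lemma}\label{RU}
Let $\sigma:E\to F$ be a continuous linear mapping between Fr\'echet spaces, and let $\Gamma\subset E$ be closed and convex. If $\sigma(\Gamma)$ is not meager in $F$, then it has an interior point.
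\end{lemma}

\begin{proof}
After a translation, $0\in\Gamma$ and $0\in\operatorname{int}\overline{\sigma(\Gamma)}$. Let $(U_k)$ and $(V_k)$ be decreasing bases of absolutely convex neighborhoods of zero in $E$ and $F$. Put $C_k=\overline{\sigma(\Gamma\cap U_k)}$. Since $\sigma(\Gamma)\subset\bigcup_{j\ge1}jC_k$, the convex set $C_k$ has an interior point. No nonzero continuous linear functional is nonpositive on $C_k$, for it would then be nonpositive on $\sigma(\Gamma)$. Hence $0\in\operatorname{int}C_k$.

Given $y\in\frac12C_1$, choose successively $z_k\in\Gamma\cap U_k$ such that
\[
y-\sum_{j\le k}2^{-j}\sigma(z_j)\in(2^{-k-1}C_{k+1})\cap V_k .
\]
The series $\sum_j2^{-j}z_j$ converges to a point $z\in\Gamma$, and $\sigma(z)=y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ABthm}]
Assume (e), and let $f_1,f_2$ be as in (d). Put $K=\dom f_1-\dom f_2$ and $Y=\bigcup_{t>0}tK$. Then $0\in K$, and $K$ is absorbing in $Y$. The function
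\[
h(y)=\inf\{f_1(x_1)+f_2(x_2)\mid x_1-x_2=y\}\qquad(y\in Y)
\]
is convex and has domain $K$. If $h(0)=-\infty$, then \eqref{fenchel} follows from weak duality. Otherwise $h(0)$ is finite, and the algebraic Hahn--Banach theorem gives a linear functional $\ell$ on $Y$ with $h\ge h(0)+\ell$.

Fix $n$, and put $F=Y\cap X_n$ and $\sigma(x_1,x_2)=x_1-x_2$. For $m\ge n$, the set
\[
\Gamma_m=\{(x_1,x_2)\in X_m\times X_m\mid x_1-x_2\in F,\ f_1(x_1)+f_2(x_2)\le m\}
\]
is closed and convex in the Fr\'echet space $(X_m\times X_m)\cap\sigma^{-1}(F)$. The union of the sets $\sigma(\Gamma_m)$ is $K\cap F$, which is absorbing in $F$. By Baire's theorem and Lemma~\ref{RU}, some $\sigma(\Gamma_m)$ has an interior point in $F$. On this set $\ell\le m-h(0)$, so $\ell$ is continuous on $F$.

Thus $\ell$ is sequentially continuous on $Y$. By (e) and the Hahn--Banach theorem, $-\ell$ extends to some $x^*\in X^*$. For $x_1\in\dom f_1$ and $x_2\in\dom f_2$ we obtain
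\[
f_1(x_1)+\langle x^*,x_1\rangle+f_2(x_2)-\langle x^*,x_2\rangle\ge h(0).
\]
Hence $-f_1^*(-x^*)-f_2^*(x^*)\ge h(0)$. Together with weak duality, this proves \eqref{fenchel}.

Now assume (d). Let $M$, $N$, and $M+N$ be closed subspaces, and let $y^*\in(M\cap N)^\perp$. Apply \eqref{fenchel} to $f_1=y^*+\delta(\cdot,N)$ and $f_2=\delta(\cdot,M)$. The left side is zero, so there is $x^*\in M^\perp$ with $x^*+y^*\in N^\perp$. Thus $y^*\in M^\perp+N^\perp$, and (b) follows from Proposition~\ref{reduction}.
\end{proof}

\begin{theorem}[Strong duality in the dual space]\label{dualthm}
In Theorem~\ref{main}, properties {\rm(f)} and {\rm(g)} together imply {\rm(c)}.
\end{theorem}

\begin{proof}
Let $M,N$ be closed subspaces with $M^\perp+N^\perp=W^\perp$, where $W=M\cap N$. By Remark~\ref{dualform} and (f), it suffices to show that $Y=M+N$ is sequentially closed.

Define $P:Y\to X/W$ by $P(u+v)=u+W$ for $u\in M$ and $v\in N$. If $x^*=u^*+v^*$ with $u^*\in M^\perp$ and $v^*\in N^\perp$, then $x^*\circ P=v^*|_Y$. Thus $P$ is weakly continuous and maps bounded sets to bounded sets. Therefore it is continuous on each metrizable space $Y\cap X_n$.

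Let $y_j\in Y$ converge to $x\in X$. This sequence lies in a step, so $(Py_j)$ is a Cauchy sequence. By (g) and the closedness of $M/W$, it converges to $u+W$ for some $u\in M$. The vectors $(y_j+W)-Py_j$ belong to the closed subspace $N/W$. Hence $x-u\in N$, and $x\in Y$.
\end{proof}

\section{Duality Gaps}

\begin{theorem}\label{failure}
Let $X$ be a strict (LF)-space that does not satisfy {\rm(A)}. Then $X$ has
\begin{itemize}
\item[\rm(i)] a sequentially closed linear subspace that is not closed;
\item[\rm(ii)] a Hausdorff quotient that is not sequentially complete;
\item[\rm(iii)] closed subspaces $M,N$ such that $M+N$ is closed and $M^\perp+N^\perp\ne(M\cap N)^\perp$;
\item[\rm(iv)] closed subspaces $M,N$ such that $M^\perp+N^\perp$ is weakly$^*$ closed and $M+N$ is not closed.
\end{itemize}
\end{theorem}

After passing to a subsequence of the steps, we may assume that
\begin{equation}\label{bad}
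X_1\text{ is not admissible},\qquad\dim(X_{n+1}/X_n)=\infty\quad(n\ge1).
\end{equation}
Two lemmas prepare the construction. The first is a form of a dichotomy due to Bessaga, Pe\l czy\'nski, and Rolewicz \cite{BPR}.

\begin{lemma}\label{dichotomy}
A Fr\'echet space $F$ that is not admissible has at least one of the following properties:
\begin{itemize}
\item[$(\alpha)$] For each continuous seminorm $p$ on $F$ there is a continuous seminorm $q$ that is not bounded by a multiple of $p$ on any closed subspace of finite codimension.
\item[$(\beta)$] $F$ has a subspace isomorphic to a Banach space that is not quasi-reflexive.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose that $(\alpha)$ fails for $p$. Every continuous seminorm then vanishes on a subspace of finite codimension in $\ker p$. So $\ker p$ is minimal.

Let $p=p_1\le p_2\le\cdots$ define the topology of $F$, and let $F_n$ be the completion of $(F/\ker p_n,p_n)$. We have $p_{n+1}\le Cp_n$, for some $C$, on a subspace of finite codimension in $F$. Hence the natural mapping $F_{n+1}\to F_n$ is bounded below on a closed subspace of finite codimension. Its range is therefore closed. The range is also dense, so the mapping is onto.

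As $F$ is the projective limit of the $F_n$, the mapping $F\to F_1$ is onto as well. Its kernel $\ker p$ is complemented, so $F\cong F_1\times\ker p$. Since $F$ is not admissible, $F_1$ is not quasi-reflexive.
\end{proof}

\begin{lemma}\label{system}
Assume \eqref{bad}, and let the seminorms $p_0\le p_1\le\cdots$ define the topology of $X_1$. Let $I$ be a countable set and $\nu:I\to\{1,2,\dots\}$ a function. There is a biorthogonal system in $X\times X^*$, consisting of pairs $(e_{nk},e_{nk}^*)$ for $n\ge0$, $k\ge1$ and pairs $(y_i,y_i^*)$ for $i\in I$, such that
\begin{itemize}
\item[\rm(S1)] $y_i\in X_{\nu(i)+1}$, and $y_i^*$ vanishes on $X_{\nu(i)}$;
\item[\rm(S2)] for each $n$, the set $\{e_{nk}^*\mid k\ge1\}$ is equicontinuous;
\item[\rm(S3)] $e_{nk}\in X_1$ and $p_n(e_{n1}+\dots+e_{nk})\le1$ for all $n,k$.
\end{itemize}
\end{lemma}

\begin{proof}
Arrange all indices in one sequence so that $(n,k)$ precedes $(n,k+1)$. We choose the pairs in this order. At each stage, let $V$ be the span of the vectors already chosen, and let $H$ be the intersection of the kernels of the functionals already chosen. We need a new vector in $H$, and a new functional that vanishes on $V$ and equals $1$ at that vector.

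\smallskip
\textit{An index $i\in I$.} By \eqref{bad}, there is $y_i\in H\cap X_{\nu(i)+1}$ outside the closed subspace $X_{\nu(i)}+V$. The Hahn--Banach theorem gives $y_i^*$ vanishing on that subspace, with $y_i^*(y_i)=1$.

\smallskip
For the indices $(n,k)$, fix one of the two alternatives of Lemma~\ref{dichotomy} that holds for $X_1$.

\smallskip
\textit{An index $(n,k)$ in case $(\alpha)$.} Fix, independently of $k$, a continuous seminorm $q_n$ on $X$ that dominates on $X_1$ the seminorm associated with $p_n$ by $(\alpha)$. Choose finitely many linear functionals $h_j$ with $|h_j|\le q_n$ and $\max_j|h_j(v)|\ge q_n(v)/2$ for all $v\in V$. By $(\alpha)$, there is
\[
e_{nk}\in X_1\cap H\cap\bigcap_j\ker h_j\quad\text{with}\quad p_n(e_{nk})\le2^{-k},\quad q_n(e_{nk})=3 .
\]
For $v\in V$ we have $q_n(v)\le2q_n(e_{nk}+v)$. The triangle inequality then gives $q_n(e_{nk}+v)\ge1$. So there is $e_{nk}^*$ with $|e_{nk}^*|\le q_n$, $e_{nk}^*|_V=0$, and $e_{nk}^*(e_{nk})=1$. Properties (S2) and (S3) follow.

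\smallskip
\textit{An index $(n,k)$ in case $(\beta)$.} Let $B\subset X_1$ be a Banach subspace that is not quasi-reflexive. Fix a continuous seminorm $q$ on $X$ whose restriction defines the topology of $B$, and use it as the norm of $B$. Let $G$ be the completion of $(X/\ker q,q)$. We regard elements of $G^*$ as functionals on $X$. We have $B\subset G$, $B^{**}\subset G^{**}$, and $B^{**}\cap G=B$. Choose $r_n>0$ so that $p_n\le1$ on the closed ball of radius $r_n$ in $B$.

All the $e_{nk}^*$ will belong to $G^*$. Along with them we construct $\xi_n\in B^{**}$ and $\Lambda_n\in G^{***}$ such that
\begin{equation}\label{aux}
\|\xi_n\|<r_n,\qquad\Lambda_n|_G=0,\qquad\Lambda_n(\xi_m)=\delta_{nm},\qquad\xi_m(e_{nk}^*)=\delta_{nm},
\end{equation}
where $\delta_{nm}$ is the Kronecker symbol.

The elements $\xi_n$ and $\Lambda_n$ are chosen at the beginning of stage $(n,1)$. The earlier $\Lambda_m$ and $e_{mj}^*$ vanish together on a subspace of finite codimension in $B^{**}$. This subspace is not contained in $B$. Take $\xi_n$ in it, outside $B$, with $\|\xi_n\|<r_n$. Applying the earlier $\Lambda_m$ shows that $\xi_n$ is not in the sum of $G$ and the span of the earlier $\xi_m$. Take $\Lambda_n$ vanishing on this closed sum, with $\Lambda_n(\xi_n)=1$.

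At stage $(n,k)$, Helly's lemma gives $e_{nk}^*\in G^*$ of norm at most $\|\Lambda_n\|+1$ that agrees with $\Lambda_n$ on the image of $V$ in $G$ and on all $\xi_m$ chosen so far. Thus $e_{nk}^*|_V=0$, and \eqref{aux} is maintained. Helly's lemma also gives $a_{nk}\in B$ of norm at most $r_n$ that agrees with $\xi_n$ on all $e_{mj}^*$ chosen so far, including $e_{nk}^*$. Put
\[
e_{nk}=a_{nk}-a_{n,k-1},\qquad\text{where }a_{n0}=0 .
\]
Then (S2) and (S3) hold. Since $a_{n,k-1}\in V$, we have $e_{nk}^*(e_{nk})=1$.

It remains to check that $e_{nk}\in H$. All $y_i^*$ vanish on $X_1$. For $j<k$, the functional $e_{nj}^*$ equals $1$ at both $a_{nk}$ and $a_{n,k-1}$. An earlier $e_{mj}^*$ with $m\ne n$ vanishes at each of these two vectors. Indeed, this follows from \eqref{aux} if the functional was chosen before the vector, and from its vanishing on the earlier span if it was chosen after the vector.
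\end{proof}

\begin{proof}[Proof of Theorem~\ref{failure}]
Apply Lemma~\ref{system}, with the pairs $(y_i,y_i^*)$ divided into three families
\[
(b_{nk},b_{nk}^*),\qquad(v_{nk},v_{nk}^*),\qquad(d_n,d_n^*)\qquad(n,k\ge1),
\]
and with $\nu=n$ in each family. Thus these vectors lie in $X_{n+1}$, and these functionals vanish on $X_n$. Relabel the single row $(e_{0k},e_{0k}^*)_{k\ge1}$ as a double sequence $(w_{nk},w_{nk}^*)_{n,k\ge1}$. By (S2), the whole family $(w_{nk}^*)$ is equicontinuous. From now on, $n,k\ge1$.

Any sequence in a Fr\'echet space can be made to tend to zero by multiplying its terms by positive scalars. After rescaling the pairs $(b_{nk},b_{nk}^*)$, we therefore have $b_{nk}\to0$ as $k\to\infty$, for each $n$. Define
\[
u_{nk}=e_{n1}+\dots+e_{nk}+b_{nk},\qquad c_{nk}=\alpha_{nk}(w_{nk}+v_{nk}).
\]
Here $\alpha_{0k}=1$, and the numbers $\alpha_{nk}>0$ are chosen by induction on $n$ so that
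\begin{equation}\label{decay}
2^k\alpha_{n-1,k}^{-1}\,c_{nk}\to0\qquad(k\to\infty).
\end{equation}
Put
\[
Z=\cspan\{u_{nk},\,c_{nk}\mid n,k\ge1\},\qquad
W=\cspan\{u_{nk}-u_{n1},\ c_{nk}-c_{1k}\mid n,k\ge1\},
\]
and $\theta_n=e_{n1}^*$. Then $\theta_n(u_{mk})=\delta_{nm}$ and $\theta_n(c_{mk})=0$. In particular, $\theta_n\in W^\perp$.

\medskip
\textit{Claim 1. The functional $\theta_n$ vanishes on $Z\cap X_n$. Hence, for each $z\in Z$, only finitely many $\theta_n(z)$ are nonzero.}

The identity $e_{nk}^*-e_{n,k+1}^*=b_{nk}^*$ holds on the generators of $Z$, hence on $Z$. For $z\in Z\cap X_n$ it gives $\theta_n(z)=e_{nk}^*(z)$ for every $k$. As $k\to\infty$, the functionals $e_{nk}^*$ tend to zero on each generator of $Z$. By (S2), they tend to zero at every point of $Z$. Thus $\theta_n(z)=0$.

\medskip
\textit{Claim 2. For each $x^*\in W^\perp$, the sequence $(x^*(u_{n1}))_n$ is bounded.}

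Choose $C$ and $j$ with $|x^*|\le Cp_j$ on $X_1$. For $n\ge j$, property (S3) yields
\[
|x^*(u_{n1})|=|x^*(u_{nk})|\le C+|x^*(b_{nk})| .
\]
Let $k\to\infty$.

\medskip
Let $\mathcal T$ be the linear space of all real sequences $t=(t_k)$ such that $\sum_k|t_k|/\alpha_{nk}<\infty$ for every $n\ge1$.

\medskip
\textit{Claim 3. If $x^*\in W^\perp$, then $(x^*(c_{1k}))_k\in\mathcal T$. For each $t\in\mathcal T$ there is $\psi_t\in W^\perp$ with $\psi_t(u_{nk})=0$ and $\psi_t(c_{nk})=t_k$ for all $n,k$.}

The first assertion follows from $x^*(c_{1k})=x^*(c_{n+1,k})$ and \eqref{decay}. For the second, choose $k_n$ with $\sum_{k>k_n}|t_k|/\alpha_{nk}\le2^{-n}$, and put
\[
\psi_t=\sum_n\sum_{k\le k_n}\frac{t_k}{\alpha_{nk}}\,v_{nk}^*+\sum_n\sum_{k>k_n}\frac{t_k}{\alpha_{nk}}\,w_{nk}^* .
\]
On each step, the first sum has only finitely many nonzero terms. The second is an absolutely summable combination of an equicontinuous family. So $\psi_t\in X^*$. Biorthogonality gives the stated values, and these imply $\psi_t\in W^\perp$.

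\medskip
We can now prove the four assertions.

\smallskip
(i) By Claim~1, $\theta=\sum_nn\theta_n$ is a well-defined, sequentially continuous linear functional on $Z$. It has no extension in $X^*$. Indeed, such an extension would vanish on the generators of $W$, hence on $W$, and would take the value $n$ at $u_{n1}$. This contradicts Claim~2. Therefore $\theta$ is discontinuous. Its kernel is sequentially closed in $X$ and is not closed.

\smallskip
(ii) By Claim~2, the sequence $(u_{n1}+W)$ is weakly bounded, hence bounded, in $X/W$. So the partial sums of $\sum_n2^{-n}(u_{n1}+W)$ form a Cauchy sequence. A limit would have the form $z+W$ with $z\in Z$ and $\theta_n(z)=2^{-n}$ for all $n$. This contradicts Claim~1.

\smallskip
(iii) The formula $Px=\sum_nd_n^*(x)d_n$ defines a continuous projection of $X$ onto $N=\operatorname{span}\{d_n\mid n\ge1\}$, and $P$ vanishes on $Z$. Hence $N$ and $Z+N=(\mathrm{id}-P)^{-1}(Z)$ are closed. Put
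\[
M=\{x\in Z+N\mid d_n^*(x)=\theta_n(x)\ \text{ for all }n\}
=\Big\{z+\sum_n\theta_n(z)d_n\ \Big|\ z\in Z\Big\}.
\]
The sums are finite by Claim~1. The first description shows that $M$ is closed and that $M\cap N=\{0\}$. The second shows that $M+N=Z+N$, which is closed.

The functional $x^*=\sum_nnd_n^*$ belongs to $X^*=(M\cap N)^\perp$. Suppose that $x^*=u^*+v^*$ with $u^*\in M^\perp$ and $v^*\in N^\perp$. For $z\in Z$ and $x=z+\sum_n\theta_n(z)d_n$, we obtain
\[
v^*(z)=v^*(x)=x^*(x)=\theta(z).
\]
Thus $v^*$ is a continuous extension of $\theta$, which is impossible. So $x^*\notin M^\perp+N^\perp$.

\smallskip
(iv) The positive sequence $\beta_k=2^{-k}\min_{1\le n\le k}\alpha_{nk}$ belongs to $\mathcal T$. This time, put
\[
M=\cspan\big(W\cup\{c_{1k}-\beta_ku_{k1}\mid k\ge1\}\big),\qquad
N=\cspan\big(W\cup\{u_{k1}\mid k\ge1\}\big).
\]
Let $x^*\in W^\perp$. By Claims~2 and~3, the sequence $t_k=x^*(c_{1k})-\beta_kx^*(u_{k1})$ belongs to $\mathcal T$. We have $\psi_t\in N^\perp$ and $x^*-\psi_t\in M^\perp$. Therefore $M^\perp+N^\perp=W^\perp$, which is weakly$^*$ closed.

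By \eqref{decay}, the series $z=\sum_kc_{1k}$ converges in $X_2$. Its partial sums belong to $M+N$. Suppose that $z=u+v$ with $u\in M$ and $v\in N$. Let $\psi_n$ be the functional given by Claim~3 for the $n$th unit sequence. Then $\psi_n\in N^\perp$, $\psi_n(z)=1$, and $\theta_n+\beta_n\psi_n\in M^\perp$. Hence
\[
\theta_n(u)=-\beta_n\psi_n(u)=-\beta_n\psi_n(z)=-\beta_n\ne0\qquad\text{for every }n .
\]
Since $u\in Z$, this contradicts Claim~1. So $M+N$ is not closed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Assume (a). Theorem~\ref{extension} gives (e) and (f). Theorem~\ref{ptak} gives (h), and hence (g). Theorem~\ref{ABthm} then gives (d) and (b), and Theorem~\ref{dualthm} gives (c).

Assume that (a) fails. By Theorem~\ref{failure}(i),(ii), properties (f) and (g) fail, and hence so does (h). By Theorem~\ref{failure}(iii) and Proposition~\ref{reduction}, property (b) fails. Theorem~\ref{ABthm} then shows that (d) and (e) fail. Finally, (c) fails by Theorem~\ref{failure}(iv) and Remark~\ref{dualform}.
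\end{proof}

Condition (A) is easy to check in concrete spaces.

\begin{example}\label{functions}
Let $\Omega\subset\R^d$ be a nonempty open set. Exhaust it by compact sets $K_n\subset\operatorname{int}K_{n+1}$ with $\operatorname{int}K_1\neq\emptyset$. The spaces $L^p_c(\Omega)$ and $C^k_c(\Omega)$ of compactly supported functions are strict (LF)-spaces whose $n$th step consists of the functions supported in $K_n$. None of them satisfies (A1).

For $1<p<\infty$, the steps of $L_c^p(\Omega)$ are reflexive, so all the properties in Theorem~\ref{main} hold. The steps of $L_c^1(\Omega)$, $L_c^\infty(\Omega)$, and $C_c^k(\Omega)$ with $0\le k<\infty$ are Banach spaces containing $\ell_1$ or $c_0$, so they are not admissible. The steps of $C_c^\infty(\Omega)$ are infinite-dimensional Montel spaces with a continuous norm. They contain neither an infinite-dimensional Banach space nor $\R^\N$, so they are not admissible either.

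Thus (SD) fails in $L_c^1(\Omega)$, in $L_c^\infty(\Omega)$, and in $C_c^k(\Omega)$ for $0\le k\le\infty$. It also fails in their weak$^*$ duals, among them the space of Radon measures with the vague topology and the space of distributions. For distributions the strong topology gives the same conclusion, since $C_c^\infty(\Omega)$ is reflexive. By Proposition~\ref{reduction}, each of these spaces carries a problem with $D-\dom f$ closed for which $\PP$ and $\DD$ have solutions and the duality gap equals one. In particular, the polyhedrality assumption discussed at the end of \cite{LY} cannot be replaced by the closedness of $D-\dom f$ in these spaces.
\end{example}

\begin{example}
For a Banach space $B$, the locally convex direct sum $B^{(\N)}$ of countably many copies of $B$ has (SD) if and only if $B$ is quasi-reflexive. The James space therefore gives a nonreflexive, nonmetrizable space with (SD). The spaces $\ell_1$ and $\ell_2^{(\N)}$ both have (SD), the first by (A1) and the second by (A2). Their product has the steps $\ell_1\times(\ell_2)^n$ and satisfies neither condition. So property (SD) is not preserved by finite products.
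\end{example}

Strictness of the inductive limit was used in both directions of the proof. On the other hand, Theorem~\ref{main}(c), applied to a reflexive Fr\'echet space, shows that its strong dual has (SD), and many such duals are non-strict inductive limits of Banach spaces. We leave the following question open: \textit{Which inductive limits of sequences of Banach spaces, not necessarily strict, have property {\rm(SD)}?}

\end{document}
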